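# Direction matters: Differentially Private Minimum Cut under Continual Observation with Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimum cut of an $n$-vertex graph that receives $T$ edge updates under event-level differential privacy. We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm that reports the minimum cut value, and a cut attaining it, after every update. On insertion-only and deletion-only streams its error is purely additive and at most $O(\log^7(nT/\delta)/\epsilon)$. Earlier purely additive bounds were polynomial. If the stream consists of $k$ runs of insertions or deletions, the error grows by a factor of $\sqrt k$, and we show that this factor is necessary. Whenever the minimum cut exceeds the error, the algorithm can also list all cuts within a constant factor of the minimum. The main idea is to discover the near-minimum cuts privately while building, online, a factorization for them of small completely bounded norm.

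## 1 Introduction

Contact networks and communication networks change constantly, and their individual links are sensitive. A basic measure of the robustness of such a network is its *minimum cut*, the least total weight of edges whose removal disconnects it. For a fixed graph, Gupta, Ligett, McSherry, Roth and Talwar [GLM+10] showed that a minimum cut can be found privately with additive error $O(\log n/\epsilon)$. In the *continual observation* model [DNPR10, CSS11], an answer is due after every update, and all the answers together must be private.

Counting can be done in this model with polylogarithmic error. So can any statistic whose sequence of changes has small sensitivity. Fichtenberger, Henzinger and Ost [FHO21] showed that the minimum cut is not such a statistic: one edge can alter $\Omega(T)$ of the changes, even if edges are only inserted. They obtained polylogarithmic additive error by also allowing a multiplicative error. Fichtenberger, Henzinger and Upadhyay [FHU23] gave a purely additive bound through their factorization of the counting matrix. Their synthetic graph has error $\widetilde O(\sqrt n\,|S|)$ on a cut $S$. They also proved a lower bound of $\widetilde\Omega(\sqrt n)$ for the minimum cut on long streams, when a whole batch of edge deletions must be hidden.

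There was reason to expect polynomial error for single edges too, since it is unavoidable for maximum matching, degree histograms and cores even on insertion-only streams [AHSS25]. This leaves the following question.

> *Can the minimum cut be tracked under continual observation with polylogarithmic additive error and no multiplicative error?*

**Our contributions.** We show that it can, in polynomial time, both under insertions and under deletions. For mixed streams we determine, up to polylogarithmic factors, how the error depends on the number of times the stream changes direction.

**Organization.** The remainder of this section states the problem, the results and the main ideas. Section 2 collects the tools we cite. Section 3 builds a data structure for near-minimum cuts, and Section 4 uses it to prove the main theorem. Section 5 applies the algorithm to all near-minimum cuts, and Section 6 proves the lower bound.

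### 1.1 The Formal Problem

The vertex set $V$ is public and has $n\ge2$ elements. The graph $G_0$ is empty. In round $t\le T$, an *update* adds a number in $[-1,1]$ to the weight of one pair of vertices, giving $G_t$. Weights must stay nonnegative. The stream is fixed in advance and revealed one update at a time.

A *cut* is a nonempty proper subset of $V$. For $S\subseteq V$, let $\Phi_S(G)$ be the total weight between $S$ and $V\setminus S$. Let $\lambda(G)$ be the minimum of $\Phi_S(G)$ over all cuts, and put $\lambda_t=\lambda(G_t)$.

Two streams are *neighboring* if there are a pair $uv$, an interval $\mathcal T$ of rounds and a number $\omega\in[-1,1]$ with the following property. For $t\in\mathcal T$, the graphs $G_t$ and $G'_t$ differ only by $\omega$ in the weight of $uv$, and for all other $t$ they are equal. This covers omitting one update, and also omitting an insertion together with its later deletion.

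A stream has *at most $k$ runs* if its rounds can be split into at most $k$ intervals, in each of which all updates are nonnegative or all are nonpositive. Insertion-only streams have $k=1$. A private initial graph with weights at most an integer $W$ can be loaded by reserving $W$ rounds for each pair. Deletion-only streams therefore have $k=2$.

### 1.2 Our Results

**1. Tracking the minimum cut.**

**Theorem 1 (Upper bound).** *Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $1\le k\le T$. There is an algorithm that is $(\epsilon,\delta)$-differentially private on all streams, runs in time $\mathrm{poly}(n,T,\log(1/\delta))$, and outputs a number $\widehat\lambda_t$ and a cut $S_t$ in each round $t$. On every stream with at most $k$ runs, with probability at least $1-\delta$, for all $t$,*
$$|\widehat\lambda_t-\lambda_t|\le 31\alpha\quad\text{and}\quad \Phi_{S_t}(G_t)\le\lambda_t+31\alpha,\qquad\text{where }\ \alpha=O\!\left(\frac{\sqrt k\,\log^7(nT/\delta)}{\epsilon}\right).$$

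Table 1 compares this with the earlier bounds known to us.

| Method | Updates | Error |
|---|---|---|
| Geometric thresholds [FHO21] | one direction | factor $1+\gamma$ plus polylogarithmic; value only |
| Sparse vector with equally spaced thresholds | one direction | $\widetilde O(1+\max_t\lambda_t^{1/3})$; value only |
| Periodic recomputation [JRSS23] | arbitrary | $\widetilde O(T^{1/3})$ |
| Synthetic graph [FHU23] | arbitrary | $\widetilde O(\sqrt n\,\lvert S\rvert)$ on the cut $S$ |
| **Theorem 1** | one direction | **polylogarithmic** |
| **Theorem 1** | $k$ runs | $\widetilde O(\sqrt k)$ |

*Table 1: Minimum cut under continual observation, for constant $\epsilon$ and $\gamma$.*

**2. All near-minimum cuts.** Releasing all cuts of a fixed graph requires additive error about $n$, even when a constant multiplicative error is allowed. Recent work attains this in polynomial time [EKK+26, LM26]; see also [ACD+26] on all-pairs minimum cut values. The cuts near the minimum are much easier, even under continual observation.

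**Theorem 2 (Near-minimum cuts).** *Fix an integer $r\ge1$. With constants and the degree of the running time depending on $r$, the algorithm of Theorem 1 can also output a list of cuts with estimated values in each round. On the event of Theorem 1, the following holds whenever $\lambda_t>31\alpha$. The list contains every cut of value at most $r\lambda_t$. Every listed cut has value at most $r\lambda_t+9r\alpha$, and its estimate has error at most $2\alpha$.*

Some condition on $\lambda_t$ is needed, because a disconnected graph can have exponentially many minimum cuts.

**3. Lower bounds.** For $n=2$ the problem is continual counting, whose expected maximum error is $\Omega(\log^{3/2}T)$ for small constant privacy parameters [BDL26]. So polylogarithmic factors cannot be removed. The dependence on $k$ and $\epsilon$ is also optimal.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/2$, $\delta\le\epsilon/100$, $k\ge4$, $n\ge\sqrt k+2$ and $T\ge nk^2/\epsilon$. Suppose an $(\epsilon,\delta)$-differentially private algorithm satisfies $\max_t|\widehat\lambda_t-\lambda_t|\le E$ with probability at least $2/3$ on every stream with at most $k$ runs. Then $E\ge\sqrt k/(640\epsilon)$.*

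The lower bound of [FHU23] uses deletions only, but its neighboring streams differ in up to $n-1$ edges. Theorem 1 shows that it does not extend to the privacy of a single edge.

### 1.3 Our Technical Contribution

**1. A hierarchy that only splits.** Any $m$ near-minimum cuts divide $V$ into only $O(m)$ atoms. We use this to maintain $O(\log n)$ nested partitions of $V$ online, by splitting parts and never merging them. Every cut is a signed sum of $O(\log^2n)$ parts, up to a set of *exceptional* vertices. When a cut is inserted into the hierarchy, each of its exceptional vertices sees one of its parts shrink by half.

This is an online relative of the partition trees of range searching [CW89, Mat92]. Static set systems of low shatter complexity were treated privately by Muthukrishnan and Nikolov [MN12]. The fact that near-minimum cuts have short descriptions in terms of trees goes back to Karger [Kar00]. Our difficulty is that the family of cuts is itself private and changes over time.

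**2. Selection that charges only exceptional vertices.** We keep a private counter for every two parts, using the factorization of [FHU23]. The score of a cut is read from these counters and corrected exactly on the edges at its exceptional vertices. We then select a cut by the exponential mechanism [MT07]. As in [GLM+10], cut counting gives both accuracy and efficiency.

One edge may cross polynomially many selected cuts. However, once the noisy counters are given, it affects a score only if one of its endpoints is exceptional. On a one-directional stream this happens for only polylogarithmically many selected cuts. Paying only for such outcomes is the idea of individual and target charging [KMS21, CL23]. We prove the version we need jointly with the privacy of the counters. For the latter under adaptive inputs, compare [DMR+22].

## 2 Notations and Preliminaries

We write $\mathbf 1_S$ for the indicator vector of $S$ and $K_G$ for the Laplacian of $G$. Thus $\Phi_S(G)=\mathbf 1_S^\top K_G\mathbf 1_S$ and $K_G\mathbf 1_V=0$. The *atoms* of sets $S_1,\dots,S_m$ are the classes of vertices that no $S_i$ separates. Running times count arithmetic operations and samples from standard distributions.

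An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal A(x)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(x')\in\mathcal O]+\delta$ for all neighboring streams $x,x'$ and all measurable sets $\mathcal O$ of output sequences. The *privacy loss* is the logarithm of the ratio of the output densities under $x$ and $x'$. For privacy it suffices that, under $x$, the loss exceeds $\epsilon$ with probability at most $\delta$.

**Lemma 1 ([FHU23]).** *Let $f(j)=\binom{2j}{j}4^{-j}$, and let $R$ be the $N\times N$ lower-triangular matrix with $R[i,j]=f(i-j)$ for $i\ge j$. Then $R^2=M_{\mathsf{count}}$, the lower-triangular all-ones matrix.*

Since $f(j)^2\le1/(\pi j)$ for $j\ge1$, every row and column of $R$ has squared norm at most
$$\psi:=1+(1+\ln N)/\pi .$$
The indicator of an interval $[i,j]$ equals $M_{\mathsf{count}}(e_i-e_{j+1})$, with $e_{N+1}=0$. Hence
$$\|R^{-1}\mathbf 1_{[i,j]}\|_2\le2\sqrt\psi. \tag{1}$$

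**Lemma 2 ([KS96, VY92]).** *Let $H$ be a graph with nonnegative weights and $\lambda(H)>0$, and let $j\ge1$ be an integer. At most $2n^{2j}$ cuts $S$ satisfy $\Phi_S(H)\le j\lambda(H)$. For fixed $j$ they can be listed in polynomial time.*

## 3 A Hierarchy for Near-Minimum Cuts

**Lemma 3 (Few atoms).** *Suppose $\lambda(H)\ge\Lambda>0$. Then any $m\ge1$ cuts of value at most $\kappa\Lambda$ have at most $2\kappa m$ atoms.*

*Proof.* Every atom is a cut, so it has value at least $\Lambda$. An edge between two atoms crosses one of the $m$ cuts. The values of the atoms therefore sum to at most $2m\kappa\Lambda$. ∎

Let $h=\lceil\log_2n\rceil$ and fix an integer $b\ge1$. A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_h$ of $V$, each refining the next, where $\mathcal P_0$ consists of singletons. In the *initial* hierarchy, $\mathcal P_1=\dots=\mathcal P_h=\{V\}$. Parts of different partitions are treated as different objects, even if they are equal as sets.

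The *children* of $C\in\mathcal P_\ell$ are the parts of $\mathcal P_{\ell-1}$ inside $C$. Let $\mathrm{ch}(C,S)$ be the number of children of $C$ that meet $S$. For $1\le\ell\le h$ define
$$\mathrm{cost}_\ell(S)=\sum_{C\in\mathcal P_\ell}\min\{\mathrm{ch}(C,S),\ \mathrm{ch}(C,V\setminus S)\}.$$
The *level* of $S$ is the largest $\ell$ with $\mathrm{cost}_\ell(S)>b$, or $0$ if there is none.

For $S$ of level $\ell$, let $S^\circ$ be the union of the parts $C\in\mathcal P_\ell$ with $|C\cap S|>|C|/2$. The vertices of the symmetric difference $S\,\triangle\,S^\circ$ are *exceptional* for $S$. A set of level $0$ has no exceptional vertices.

To *insert* a set $S$ of level $\ell\ge1$, replace every part $C$ of $\mathcal P_1,\dots,\mathcal P_\ell$ by the nonempty sets among $C\cap S$ and $C\setminus S$. The result is again a hierarchy. The following two facts are immediate.

* **(H1)** The partition $\mathcal P_\ell$ gains at least one part.
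* **(H2)** For each exceptional vertex of $S$, the part of $\mathcal P_\ell$ containing it shrinks to at most half its size.

**Lemma 4 (Sparse representation).** *Suppose $\mathcal P_h=\{V\}$. For every $S$ one can compute, from $S$ and the hierarchy, a vector $a_S$ indexed by the parts of $\mathcal P_0,\dots,\mathcal P_{h-1}$ with these properties. Its entries lie in $\{-1,0,1\}$, at most $bh$ of them are nonzero, and $\mathbf 1_{S^\circ}-\sum_Ca_S[C]\mathbf 1_C$ is a constant vector.*

*Proof.* Let $\ell$ be the level of $S$. We give each part of $\mathcal P_\ell,\dots,\mathcal P_h$ a label $g(C)\in\{0,1\}$. For $C\in\mathcal P_\ell$, let $g(C)=1$ exactly when $C\subseteq S^\circ$. For $C\in\mathcal P_i$ with $i>\ell$, let $g(C)=1$ exactly when $\mathrm{ch}(C,S)\ge\mathrm{ch}(C,V\setminus S)$. In both cases a part labeled $1$ meets $S$, and a part labeled $0$ meets $V\setminus S$.

Hence, for $C\in\mathcal P_i$ with $i>\ell$, at most $\min\{\mathrm{ch}(C,S),\mathrm{ch}(C,V\setminus S)\}$ children of $C$ have a label different from $g(C)$. Set $a_S[C]=g(C)-g(\text{parent of }C)$ on $\mathcal P_\ell,\dots,\mathcal P_{h-1}$, and $a_S[C]=0$ elsewhere. The number of nonzero entries is at most $\sum_{i>\ell}\mathrm{cost}_i(S)\le bh$. Telescoping over the parts that contain a given vertex yields $\sum_Ca_S[C]\mathbf 1_C=\mathbf 1_{S^\circ}-g(V)\mathbf 1_V$. ∎

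**Lemma 5 (No overflow).** *Insert a sequence of sets into the initial hierarchy. Suppose that, for some $c\ge1$, any $m\ge1$ of them have at most $cm$ atoms, and that $b\ge4ch$. Then no set has level $h$ when it is inserted.*

*Proof.* Let $m_\ell$ be the number of insertions of level exactly $\ell$. Put $M_\ell=m_\ell+\dots+m_h$ for $1\le\ell\le h$, and put $M_0=n$ and $M_{h+1}=0$. Let $n_\ell$ be the final number of parts of $\mathcal P_\ell$. For $\ell\ge1$ these parts are the atoms of the sets inserted with level at least $\ell$. So for every $\ell\ge 0$ we have $n_\ell\le cM_\ell$ whenever $M_\ell\ge1$.

We claim that
$$b\,m_\ell\le h\,n_{\ell-1}\qquad(1\le\ell\le h). \tag{2}$$
Every set $X$ that is ever a part of $\mathcal P_\ell$ is a union of final parts of $\mathcal P_{\ell-1}$. Let $\nu(X)$ be their number. Suppose an insertion of $S$ at level $\ell$ splits $C\in\mathcal P_\ell$. Each child of $C$ that meets $S$ contains a final part of $\mathcal P_{\ell-1}$ lying in $C\cap S$. Hence $\mathrm{ch}(C,S)\le\nu(C\cap S)$, and likewise $\mathrm{ch}(C,V\setminus S)\le\nu(C\setminus S)$.

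Charge one unit to each final part on the side with smaller $\nu$, breaking ties arbitrarily. Unsplit parts contribute nothing to $\mathrm{cost}_\ell(S)$, so the insertion causes at least $\mathrm{cost}_\ell(S)>b$ charges. Each time a final part is charged, the value of $\nu$ for the part of $\mathcal P_\ell$ containing it at least halves. So it is charged at most $h$ times, which proves (2).

If $m_\ell\ge1$, then $M_{\ell-1}\ge1$, and (2) gives $m_\ell\le chM_{\ell-1}/b\le M_{\ell-1}/4$. The same bound is trivial if $m_\ell=0$. Now use downward induction, starting from $M_{h+1}\le M_h/2$. If $M_{\ell+1}\le M_\ell/2$, then $M_\ell\le2m_\ell\le M_{\ell-1}/2$. Therefore $M_{h-1}\le n/2^{h-1}\le2$, and $m_h\le M_{h-1}/4<1$. ∎

**Remark 1 (The completely bounded norm).** Let $A$ be the incidence matrix between the cuts of value at most $r\lambda$ in a connected graph and all pairs of vertices. Take $b=8rh$ and insert such cuts until all of them have level $0$. This ends by (H1), and $\mathcal P_h=\{V\}$ throughout by Lemmas 3 and 5. Then $A[S,uv]=\langle a_S\otimes a_S,\ d_{uv}\otimes d_{uv}\rangle$, where $d_{uv}[C]=\mathbf 1_C(u)-\mathbf 1_C(v)$. The two factors have norms at most $bh$ and $2h$. So the factorization norm used in [FHU23] satisfies $\|A\|_{\mathsf{cb}}\le16rh^3$. The next section finds such a factorization privately and online.

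## 4 Proof of Theorem 1

### 4.1 The algorithm

Let $\rho$ be a fixed positive integer. Theorem 1 needs only $\rho=1$, and larger values are used in Section 5. Set
$$L=\lceil\log_2(nT/\delta)\rceil,\quad \beta=\delta/10,\quad B=\ln(1/\beta),\quad b=24\rho h,\quad s=bh,$$
$$J=50kL,\quad N=T+2Jhn,\quad \sigma=\frac{42\sqrt{BJh^3\psi}}{\epsilon},\quad \eta=\frac{\epsilon}{6\sqrt{B(2Jh^2+B)}},$$
$$\alpha=s\sigma\sqrt{2\psi\ln\frac{2N(2Jhn+1)^s}{\beta}}\;+\;\frac1\eta\ln\frac{4Nn^{6\rho}}{\beta}.$$
Here $h$, $B$ and $\psi$ are $O(L)$. So $s=O(L^2)$, $\sigma=O(\sqrt kL^3/\epsilon)$ and $1\le\alpha=O(\sqrt kL^7/\epsilon)$. If $\alpha>T$, it suffices to output $0$ and a fixed cut. We therefore assume $\alpha\le T$.

**Epochs and names.** The algorithm performs *steps* $i=1,2,\dots$, possibly several in one round. The steps are grouped into *epochs*, each starting from the initial hierarchy.

Every part of $\mathcal P_0,\dots,\mathcal P_{h-1}$ has a *name*. When a part splits, the side with fewer vertices gets a new name and the other side keeps the old one, with ties broken by a fixed rule. A new epoch uses new names throughout. A set $I$ of $Jhn$ names suffices for $J$ epochs. We identify a name with its current part, or with the empty set if the name is not in use.

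**Counters.** At a step $i$ in round $t$, define the $I\times I$ matrices
$$Q_i[C,C']=\mathbf 1_C^\top K_{G_t}\mathbf 1_{C'},\qquad \widetilde Q_i=Q_i+\sum_{j\le i}f(i-j)Z_j .$$
All entries of all the matrices $Z_j$ are independent $\mathcal N(0,\sigma^2)$ variables, each sampled once.

**Estimates.** The algorithm keeps a number $\mu>0$, initially $3\alpha$. Let $H$ denote $G_t$ with weight $\mu$ added to every pair. The *estimate* of a cut $S$ at step $i$ is
$$\mathrm{est}(S)=\big(\Phi_S(G_t)-\Phi_{S^\circ}(G_t)\big)+a_S^\top\widetilde Q_i\,a_S+\mu|S|(n-|S|). \tag{3}$$
Lemma 4 gives $a_S^\top Q_ia_S=\Phi_{S^\circ}(G_t)$, so
$$\mathrm{est}(S)=\Phi_S(H)+a_S^\top(\widetilde Q_i-Q_i)a_S. \tag{4}$$
Put $\rho_S=1$ if $S$ has level $0$, and $\rho_S=\rho$ otherwise.

> **Algorithm 1.** In round $t$, apply the update and repeat the following step until an output is made.
>
> Compute $\widetilde Q_i$. Draw a cut $S$ with probability proportional to $\exp(-\eta\,\mathrm{est}(S)/\rho_S)$. Carry out the first applicable case.
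>
> **(a)** If $S$ has level at least $1$, insert it. If its level was $h$, start a new epoch.
>
> **(b)** If $\mathrm{est}(S)<8\alpha$, double $\mu$.
>
> **(c)** If $\mathrm{est}(S)>30\alpha$ and $\mu>n^{-2}$, halve $\mu$.
>
> **(d)** Output $S_t=S$ and $\widehat\lambda_t=\mathrm{est}(S)$.
>
> If step $N+1$ or epoch $J+1$ would begin, *abort* and give a fixed output in all remaining rounds.

Note that $\mathcal P_h=\{V\}$ at the start of every step. We first analyze Algorithm 1 as written. Section 4.4 makes the draw efficient.

### 4.2 Privacy

**Lemma 6.** *Algorithm 1 is $(\epsilon,2\beta)$-differentially private on all streams.*

*Proof.* The *transcript* consists of all the matrices $\widetilde Q_i$ and all drawn cuts. For a cut of level $0$, the first term of (3) vanishes. So the transcript before step $i$ determines the round, hierarchy, names and value of $\mu$ at step $i$. The full transcript determines the outputs. It therefore suffices to show that the transcript is private.

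Fix two neighboring streams, with pair $uv$, interval $\mathcal T$ and difference $\omega$. Primes denote quantities computed from the second stream *along the same transcript*. Probabilities refer to the first stream. Put $\theta=3B/\epsilon$, so that $\theta\ge1$ and $\theta\eta\le1$.

*The counters.* If step $i$ lies in a round of $\mathcal T$, then
$$(Q_i-Q_i')[C,C']=\omega\,\big(\mathbf 1_C(u)-\mathbf 1_C(v)\big)\big(\mathbf 1_{C'}(u)-\mathbf 1_{C'}(v)\big).$$
Otherwise the difference is zero. Expand the product into four terms $\pm\omega\mathbf 1_C(x)\mathbf 1_{C'}(y)$ with $x,y\in\{u,v\}$.

In one epoch and one partition, a vertex changes its name at most $h$ times. So for each of the $h^2$ pairs of partitions, $(x,y)$ carries at most $2h+1\le3h$ pairs of names per epoch. Each pair of names is carried during one interval of steps. Hence each of the four terms is supported on at most $3Jh^3$ counters. On each such counter it is $\pm\omega$ times the indicator of an interval of steps.

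Let $\Delta=R^{-1}(Q-Q')$, where $R^{-1}$ acts on the step index. By (1) and the triangle inequality, for every transcript,
$$\sum_i\|\Delta_i\|_F^2\le16\cdot3Jh^3\cdot4\psi=192Jh^3\psi. \tag{5}$$

Since $R$ is lower triangular and invertible, revealing the matrices $\widetilde Q_i$ in order is equivalent to revealing $(R^{-1}\widetilde Q)_i=(R^{-1}Q)_i+Z_i$ in order. Given the past, the latter matrix is Gaussian, and its means under the two streams differ by $\Delta_i$. Its privacy loss is $X_i=\langle\Delta_i,Z_i\rangle/\sigma^2+\|\Delta_i\|_F^2/(2\sigma^2)$. Therefore
$$\mathbb E[e^{\theta X_i}\mid\text{past}]=\exp\!\Big(\frac{\theta(\theta+1)\|\Delta_i\|_F^2}{2\sigma^2}\Big)\le\exp\!\Big(\frac{\theta^2\|\Delta_i\|_F^2}{\sigma^2}\Big). \tag{6}$$

*The draws.* Call a cut a *hit* if $u$ or $v$ is exceptional for it. Every drawn hit has positive level and is inserted. By (H2), a vertex is exceptional for at most $h$ drawn cuts of each level in each epoch. So every transcript contains at most $2Jh^2$ drawn hits.

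Condition on the past, now including $\widetilde Q_i$. Let $P$ and $P'$ be the laws of the $i$th draw under the two streams, and let $p_i$ be the $P$-probability of a hit. Put $d(S)=\eta(\mathrm{est}'(S)-\mathrm{est}(S))/\rho_S$. By (3), $|d(S)|\le\eta$, and $d(S)=0$ unless $S$ is a hit. Moreover $P(S)/P'(S)=e^{d(S)}\,\mathbb E_Pe^{-d}$.

Let $Y_i$ be the privacy loss of the draw. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E_P\,e^{\theta Y_i}=\mathbb E_Pe^{\theta d}\,\big(\mathbb E_Pe^{-d}\big)^\theta\le\exp\!\big(\theta\,\mathbb E_Pd+\theta^2\eta^2p_i-\theta\,\mathbb E_Pd+\theta\eta^2p_i\big)\le e^{2\theta^2\eta^2p_i}. \tag{7}$$

Let $\chi_i$ indicate that the $i$th draw is a hit. Since $\mathbb E_Pe^{-\chi_i}\le e^{-p_i/2}$, the process $\exp\sum_i(p_i/2-\chi_i)$ is a supermartingale. By Markov's inequality, with probability at least $1-\beta$,
$$\sum_ip_i\le2(2Jh^2+B). \tag{8}$$

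*Combining the two.* The total privacy loss is $\mathcal L=\sum_i(X_i+Y_i)$. By (6) and (7),
$$\mathbb E\exp\!\Big(\theta\mathcal L-\frac{\theta^2}{\sigma^2}\sum_i\|\Delta_i\|_F^2-2\theta^2\eta^2\sum_ip_i\Big)\le1 .$$
Apply Markov's inequality, and then (5) and (8). With probability at least $1-2\beta$,
$$\mathcal L\le\frac B\theta+\frac{192\,\theta Jh^3\psi}{\sigma^2}+4\theta\eta^2(2Jh^2+B)\le\frac\epsilon3+\frac\epsilon3+\frac\epsilon3. \qquad∎$$

### 4.3 Accuracy

At a given step, let $\phi(S)=\Phi_S(H)/\rho_S$, and let $\phi^*$ be the minimum of $\phi$ over all cuts. Note that $\phi^*\le\lambda(H)$.

**Lemma 7.** *On every stream, with probability at least $1-2\beta$, every executed step satisfies:*

1. *$|\mathrm{est}(S)-\Phi_S(H)|\le\alpha$ for all cuts $S$;*
2. *$\lambda(H)\ge3\alpha$;*
3. *the drawn cut $S$ has $\phi(S)\le\phi^*+3\alpha$.*

We call such an execution *good*. If a step satisfies items 1 and 3 and its drawn cut $S$ has level $0$, then
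$$\Phi_S(H)\le\lambda(H)+3\alpha\qquad\text{and}\qquad\lambda(H)-\alpha\le\mathrm{est}(S)\le\lambda(H)+4\alpha. \tag{9}$$

*Proof.* Sample $Z_1,\dots,Z_N$ in advance. Fix $i\le N$ and a vector $a\in\{-1,0,1\}^I$ with at most $s$ nonzero entries. Then $a^\top\big(\sum_{j\le i}f(i-j)Z_j\big)a$ is a centered Gaussian with variance at most $s^2\sigma^2\psi$. There are at most $N(2Jhn+1)^s$ pairs $(i,a)$. By the first term in the definition of $\alpha$, all these variables are at most $\alpha$ in absolute value, except with probability $\beta$. With (4) this gives item 1. The union bound covers all sparse vectors, so it does not matter that the hierarchy depends on the noise.

Condition on such a choice of noise and proceed by induction over the steps. Item 2 holds at the first step, because $\lambda(H)\ge\mu=3\alpha$. Suppose a step satisfies all three items. We check item 2 for the next step.

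* Cases (a) and (b) do not decrease $\lambda(H)$.
* In case (c), (9) gives $\lambda(H)>26\alpha$. Halving $\mu$ leaves $\lambda(H)>13\alpha$.
* In case (d), (9) gives $\lambda(H)\ge4\alpha$. The next update lowers it by at most $1\le\alpha$.

It remains to show that, given items 1 and 2 at a step, item 3 fails with probability at most $\beta/N$. Write $\lambda=\lambda(H)$ and $z=n^{6\rho}e^{-\eta\alpha}$, so $z\le\beta/(4N)$. By item 1, a cut $S$ is drawn with probability at most $\exp(-\eta(\phi(S)-\phi^*-2\alpha))$. By Lemma 2, at most $2n^{2\rho j}$ cuts have $\phi(S)\le j\lambda$.

Hence the cuts with $\phi^*+3\alpha<\phi(S)\le3\lambda$ have total probability at most $2z$. For $j\ge3$, a cut with $j\lambda<\phi(S)\le(j+1)\lambda$ satisfies
$$\phi(S)-\phi^*-2\alpha\ge(3j-5)\alpha\ge j\alpha .$$
These cuts have total probability at most $2n^{2\rho(j+1)}e^{-j\eta\alpha}\le2z^j$. Summing over $j$, item 3 fails with probability at most $4z\le\beta/N$. ∎

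The number of runs enters the analysis only in the next lemma.

**Lemma 8.** *A good execution on a stream with at most $k$ runs does not abort.*

*Proof.* We consider the steps executed up to a possible abort. We divide them into at most $J$ intervals to which Lemma 5 applies.

*Changes of $\mu$.* By (9), a doubling requires $\lambda(H)<9\alpha$ and leaves $\lambda(H)<18\alpha$. A halving requires $\lambda(H)>26\alpha$ and leaves $\lambda(H)>13\alpha$. So within a run of insertions, no doubling follows a halving. Within a run of deletions, no halving follows a doubling.

Since $\mu\le\lambda(H)$, we always have $n^{-2}/2<\mu<18\alpha\le18T$. Thus $\mu$ takes at most $1+\log_2(36Tn^2)\le5L$ values, and at most one of them is at most $n^{-2}$.

A *stretch* is a maximal interval of steps within one run during which $\mu$ is constant. In each run, each value of $\mu$ occurs in at most two stretches. So a run has at most $10L$ stretches.

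*Phases.* Within a stretch, $H$ changes monotonically. Divide the stretch into *phases* according to the range $[3\alpha2^j,3\alpha2^{j+1})$, $j\ge0$, that contains $\lambda(H)$.

If $\mu\le n^{-2}$, then $\lambda(H)\le T+1$, and the stretch has at most $L$ phases. Now suppose $\mu>n^{-2}$. If the stretch lies within one round, $H$ is constant and there is one phase. Otherwise, each of its rounds except the last ends in case (d) with $\mathrm{est}(S)\le30\alpha$. So $\lambda(H)\le31\alpha$ in those rounds, and $\lambda(H)\le32\alpha$ in the last. This gives at most four phases. In total there are at most $k(40L+2L)\le J$ phases.

*Epochs.* Consider a phase with $\lambda(H)\in[\Lambda,2\Lambda)$, where $\Lambda\ge3\alpha$. Let $H_*$ be the smallest graph $H$ of the phase, which is its first or its last. Then $\lambda(H_*)\ge\Lambda$. By Lemma 7, every cut drawn during the phase satisfies
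$$\Phi_S(H_*)\le\Phi_S(H)\le\rho(\lambda(H)+3\alpha)\le3\rho\Lambda .$$
By Lemma 3, any $m\ge1$ of these cuts have at most $6\rho m$ atoms. Since $b=4\cdot6\rho h$, Lemma 5 shows that an epoch cannot both start and end within one phase. So at most $J-1$ epochs are completed, and epoch $J+1$ never begins.

*Steps.* By (H1), an epoch has at most $hn$ steps of type (a). Each step of type (b) or (c) ends a stretch, so there are at most $10kL\le J$ of them. There are at most $T$ steps of type (d). Hence all $T$ outputs are made within $T+J+Jhn\le N$ steps. ∎

Now consider the output of round $t$ in a good execution. There are two cases.

* If $\mu\le n^{-2}$, then $0\le\Phi_S(H)-\Phi_S(G_t)\le1/4$ for all $S$. So (9) gives $|\widehat\lambda_t-\lambda_t|\le5\alpha$ and $\Phi_{S_t}(G_t)\le\lambda_t+4\alpha$.
* If $\mu>n^{-2}$, then $\widehat\lambda_t\in[8\alpha,30\alpha]$ and $0\le\lambda_t\le\Phi_{S_t}(G_t)\le\Phi_{S_t}(H)\le31\alpha$.

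In both cases the error bounds of Theorem 1 hold.

### 4.4 Running time

The efficient algorithm differs from Algorithm 1 only in the draw. It lists the cuts with $\Phi_S(H)\le2\rho\lambda(H)$ and draws among them with the same relative probabilities. Since $\mu>0$, we always have $\lambda(H)>0$, so the listing takes polynomial time by Lemma 2. There are at most $N$ steps and $(Jhn)^2$ counters, so the total time is polynomial.

Couple the two algorithms by giving them the same noise and, whenever Algorithm 1 draws a listed cut, the same draw. In a good execution, every drawn cut has $\Phi_S(H)\le\rho(\lambda(H)+3\alpha)\le2\rho\lambda(H)$. So on *every* stream the two executions are identical and good with probability at least $1-2\beta\ge1-\delta$. Together with Section 4.3, this proves the accuracy of the efficient algorithm.

By Lemma 6 and the coupling, the efficient algorithm is $(\epsilon,\ 2\beta+2\beta(1+e^\epsilon))$-differentially private. The second parameter is at most $10\beta=\delta$. This proves Theorem 1. ∎

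## 5 Application: All Near-Minimum Cuts

*Proof of Theorem 2.* Take $\rho=5r$. If $\alpha>T$, the claim about the list is vacuous, so assume $\alpha\le T$. In case (d), also output every cut $S$ of level $0$ with
$$\mathrm{est}(S)\le r(\widehat\lambda_t+\alpha)+2\alpha ,$$
together with its estimate. This list is a function of the transcript, so Lemma 6 still applies.

Consider an output step of a good execution. Here $\lambda(H)\ge4\alpha$. By Lemma 7 and (9), every cut on the list satisfies
$$\Phi_S(H)\le r\lambda(H)+8r\alpha\le2\rho\lambda(H). \tag{10}$$
So the efficient algorithm can form the list from the cuts it has already enumerated, and the coupling of Section 4.4 is unchanged.

Suppose $\lambda_t>31\alpha$. The two cases at the end of Section 4.3 show that $\mu\le n^{-2}$. Hence cut values in $H$ and $G_t$ differ by at most $1/4$. Now (10) and item 1 of Lemma 7 give both claims about listed cuts.

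Finally, let $\Phi_S(G_t)\le r\lambda_t$, so that $\Phi_S(H)\le r\lambda(H)+1/4$. The drawn cut $S_t$ has level $0$, so $\lambda(H)\le\phi(S_t)\le\phi^*+3\alpha$. Thus every cut of positive level has value in $H$ at least
$$\rho(\lambda(H)-3\alpha)\ge\tfrac54r\lambda(H)\ge r\lambda(H)+1 .$$
It follows that $S$ has level $0$. Also $\mathrm{est}(S)\le r\lambda(H)+2\alpha\le r(\widehat\lambda_t+\alpha)+2\alpha$. So $S$ is listed. ∎

## 6 Lower Bounds

We use the Hadamard reconstruction attack of Dwork and Yekhanin [DY08]. Posing queries by inserting and then deleting gadgets follows the event-level lower bounds of [JKR+23, RS25] for other statistics.

*Proof of Theorem 3.* Let $q$ be the largest power of two with $4q^2\le k$, and let $g=\lfloor1/(2\epsilon)\rfloor$. Then $q>\sqrt k/4$ and $g\ge1/(4\epsilon)$. Choose disjoint sets $U_1,U_2\subseteq V$ of size $q$, and two further vertices $o$ and $o'$. Let $x\in\{0,1\}^{U_1\times U_2}$ be uniformly random. The stream begins with $g$ updates of weight $x_{uv}$ for each pair $(u,v)\in U_1\times U_2$. Put $W=gq^2+1$.

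*Queries.* A query is a pair of sign vectors $y\in\{\pm1\}^{U_1}$ and $z\in\{\pm1\}^{U_2}$. Let $X$ be the set of vertices with sign $+1$. Insert an edge of weight $W$ from each vertex of $X$ to $o$, and from each vertex outside $X\cup\{o,o'\}$ to $o'$.

These edges form two stars that cover $V$. A cut that splits a star has value at least $W$. The cut between the two stars has value
$$\frac g2\sum_{u,v}x_{uv}(1-y_uz_v)<W,$$
so it is the minimum cut. Read the output of the algorithm, and then delete the stars. The answers to the queries $(y,-z)$ and $(y,z)$ differ by $g\,y^\top xz$, up to an error of $2E$.

Let $F$ be the $q\times q$ Hadamard matrix, and ask these two queries for all pairs $y,z$ of its rows. This takes $2q^2$ queries, hence at most $4q^2\le k$ runs. The number of rounds is at most $gq^2+4q^2nW\le nk^2/\epsilon\le T$. Pad the stream with zero updates.

*Reconstruction.* With probability at least $2/3$, we learn every entry of $FxF^\top$ to within $2E/g$. Since $F/\sqrt q$ is orthogonal, inverting gives $\widehat x$ with $\|\widehat x-x\|_F\le2E/g$. Rounding $\widehat x$ recovers all but $16E^2/g^2$ entries of $x$. If $E\le gq/40$, the expected fraction of correctly recovered entries is therefore at least $\frac23\cdot0.99=0.66$.

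On the other hand, changing one entry of $x$ changes $g$ updates. By group privacy, the outputs are $(1/2,\,0.01)$-differentially private in that entry, because $g\epsilon\le1/2$ and $ge^{g\epsilon}\delta\le0.01$. Hence each entry is guessed correctly with probability at most $(e^{1/2}+0.01)/(1+e^{1/2})<0.63$. This is a contradiction, so $E>gq/40\ge\sqrt k/(640\epsilon)$. ∎

## 7 Conclusion

Under continual observation, the minimum cut can be released with polylogarithmic additive error as long as the updates go in one direction. With $k$ runs, the optimal error on sufficiently large instances is $\sqrt k/\epsilon$, up to factors polylogarithmic in $nT/\delta$. The proof rests on two properties of near-minimum cuts: there are few of them, and they have few atoms.

Our constants are large, and the result is asymptotic. Three questions remain open:

1. What is the right power of the logarithm? Counting gives $3/2$ as a lower bound, and our analysis gives $7$.
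2. Is polylogarithmic error possible with $\delta=0$?
3. What is the optimal error in terms of $T$ alone on unrestricted streams? For constant $\epsilon$, Theorem 3 with $n=\Theta(\sqrt k)$ gives $\Omega(T^{1/5})$, while recomputation gives $\widetilde O(T^{1/3})$.
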